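\documentclass[a4paper,12pt]{article}

\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Om}{\Omega}
\newcommand{\Ast}{A^{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Mcal}{\mathcal M}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bj}{\mathbf j}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bW}{\mathbf W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\diver}{\nabla\cdot}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
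\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\textbf{The Cost of a No-Flux Boundary in Learning Urban Crime Dynamics: information spectrum and minimax rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the spatially varying diffusivity in the partial
differential equation (PDE) model of residential burglary of Short et al.
Hao, Quaini, and Zhong found that a no-flux boundary suppresses information
about this parameter. We ask how much accuracy is lost as a result, whatever
the method, and answer by finding the minimax rates for the nonlinear model
observed in white noise of size $\eps$. For diffusivities in a Sobolev ball of
integer order $s\geq7$, the squared $L^2$ risk is of order
$(\eps^2\log(1/\eps))^{s/(s+2)}$, and the logarithm disappears away from the
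boundary. For diffusivities in a $C^s$ ball, estimation at distance $d$ from the
boundary behaves as if the noise variance were $\eps^2/d$, and on the boundary
the exponent of the rate changes. We also determine the order of every
eigenvalue of the weak-form learner: with $J$ boundary-aligned basis functions
and a sufficiently fine test space, the $k$-th eigenvalue is comparable to
$k/J$. The weighted coercivity assumed in earlier work is proved for such test
spaces and disproved for spatial self-testing. The results require a rank
condition, which we show to hold along a single generic trajectory.
\end{abstract}

\noindent\emph{Key words}: Crime modeling; Diffusivity estimation; Minimax
rates; Boundary degeneracy; Inf-sup stability

\section{Introduction}

The model of residential burglary introduced in \cite{short} explains crime
hotspots through a feedback between the attractiveness $A$ of a site and the
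density $\rho$ of offenders. It depends on a diffusivity $\eta$, which measures
how attractiveness spreads to neighboring sites, a static attractiveness $\Ast$,
and a source $q$ of offenders. Hao, Quaini, and Zhong \cite{HQZ} recently showed
that these three functions can be identified from observations of $A$ and
$\rho$, and recovered them with a weak-form least-squares method.

The same authors noticed that the edge of the city is special. The diffusivity
acts through $\nabla A$, whose normal component vanishes on a no-flux boundary,
so the information in the normal direction at distance $d$ is of order $d^2$
\cite[Th.~5.1]{HQZ}. Assuming a weighted coercivity inequality and the existence
of a matching trial function, they deduced that the smallest eigenvalue of their
learner with $J$ basis functions is of order $1/J$ \cite[Th.~5.4]{HQZ}.

These results raise a question: \emph{how much accuracy does the boundary cost,
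even for the best possible method?} The normal information does not answer it,
because the tangential derivative of $A$ survives on the boundary. Neither does
the smallest eigenvalue, because it does not say how many directions are poorly
observed. A heuristic computation suggests what to expect. At distance $d$, an
oscillation of $\eta$ whose wave vector makes an angle $\theta$ with the normal
carries information $\sin^2\theta+d^2\cos^2\theta$. The variances of the
different directions add up, and
\begin{equation}\label{eq:heuristic}
 \frac1{2\pi}\int_0^{2\pi}\frac{\dd\theta}{\sin^2\theta+d^2\cos^2\theta}=\frac1d .
\end{equation}
Thus, the effective information should be linear in $d$, and the total variance
should diverge logarithmically. We prove both predictions.

Our contributions are as follows: i) \emph{Minimax rates}: For noisy
observations of the nonlinear system, we give matching upper and lower bounds at
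every distance from the boundary (Th.~\ref{thm:minimax}). The boundary
multiplies the effective noise variance by $\log(1/\eps)$ for the $L^2$ loss on
Sobolev classes, and it changes the exponent for the pointwise loss on $C^s$
classes. ii) \emph{The information norm}: We identify the PDE-level information
of \cite{HQZ} with an explicit anisotropic norm (Th.~\ref{thm:norm}). The rank
condition that we need holds along one generic trajectory
(Prop.~\ref{prop:generic}). iii) \emph{The spectrum of the learner}: For
sufficiently fine test spaces, we prove the coercivity assumed in \cite{HQZ}
and, on boundary-aligned meshes, extend the law $1/J$ to the law $k/J$ for all
eigenvalues (Th.~\ref{thm:spectrum}). iv) \emph{Instability of self-testing}: We
show that this coercivity fails when the same uniform splines are used as
parameter and test functions (Prop.~\ref{prop:self}).

We now place these results in the literature. The recovery of a diffusion
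coefficient from interior data goes back at least to \cite{richter}, and its
pointwise reconstruction from several solutions is developed in \cite{bal}. For
the weak formulation, stability in $L^2$ modulo a kernel is known when the
observed gradients are uniformly nondegenerate \cite{ammari}. Its discrete
counterpart is related in \cite{bretin} to the inf-sup theory of the Stokes
problem. A no-flux condition excludes uniform nondegeneracy, however many
solutions are observed. H\"older stability estimates based on weights that
vanish on the boundary were obtained for the Dirichlet problem in \cite{bonito}.

In the statistical literature, optimal rates for the solution of an elliptic
equation were combined with stability estimates to obtain rates for its
coefficient in \cite{NGW}. Convergence rates for diffusivities in
multidimensional domains with a reflecting boundary are given in
\cite{nickl,NS}, for other observation schemes. For a reflected diffusion in one
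dimension, minimax rates on interior subintervals were found in \cite{GHR}.
Closer to our rates are those for regression with a degenerate design
\cite{gaiffas} and for spatially inhomogeneous linear inverse problems
\cite{pensky}. There, the degeneracy is attached to a position, whereas here it
also depends on the direction of oscillation. To our knowledge, the statistical
cost of a no-flux boundary in two dimensions has not been determined before.

The paper is organized in five further sections. Sec.~\ref{sec:pd} fixes the
model and the notation. Sec.~\ref{sec:rank} discusses the rank condition and the
information norm. Sec.~\ref{sec:spectrum} treats the learner, and
Sec.~\ref{sec:noise} proves the minimax rates. Sec.~\ref{sec:concl} concludes.
Two results on the forward problem are proved in App.~\ref{sec:app}.

\section{Problem description}\label{sec:pd}

Let $\Om\subset\R^2$ be a bounded, connected domain with $C^\infty$ boundary, and
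set $\Lcal_\eta v:=v-\diver(\eta\nabla v)$. In the form used in \cite{HQZ}, the
model reads
\begin{align}
 &\partial_tA+\Lcal_\eta A-\rho A=S,\qquad S:=\Lcal_\eta\Ast,\label{eq:A}\\
 &\partial_t\rho-\diver(\nabla\rho-2\rho\nabla\log A)+\rho A=q,\label{eq:rho}\\
 &\partial_{\mathbf n}A=\partial_{\mathbf n}\rho=\partial_{\mathbf n}\Ast=0
 \quad\text{on }\partial\Om,\label{eq:BC}
\end{align}
with $A>0$ and with time-independent parameters $\eta>0$, $\Ast$, and $q$. We
consider $N\geq1$ trajectories $U=(A_{(i)},\rho_{(i)})_{i=1}^N$ observed on
$Q:=(t_0,T)\times\Om$, where $0<t_0<T$. The index $i$ is usually omitted.
Averages over trajectories and times are denoted by
\[
 \av{F}:=\frac1{N(T-t_0)}\sum_{i=1}^N\int_{t_0}^TF_{(i)}(t)\dd t,
 \qquad \bar A:=\av{A}.
\]
We write $\norm{\cdot}$ for the norm of $L^2(\Om)$, $H^{-1}$ for the dual of
$H^1(\Om)$, and $C^{l,l/2}$ for the parabolic H\"older spaces of \cite{LSU}. The
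constants in $\lesssim$ and $\asymp$ do not depend on mesh sizes, bandwidths,
noise levels, or distances to the boundary.

Fix $y_0\in(0,1/8)$ so small that, slightly beyond distance $3y_0$ from
$\partial\Om$, smooth coordinates are given by the distance $y$ and the
arclength $\sigma$ of the nearest boundary point. We call $\{y\leq3y_0\}$ the
collar. Let $d\in C^\infty(\overline\Om)$ be equal to $y$ in the collar and
larger than $3y_0$ elsewhere, and let $\Om_\delta:=\{d>\delta\}$. The vector
field $\partial_\tau:=\nabla^\perp d\cdot\nabla$ is divergence free and tangent
to $\partial\Om$. In the collar, with a suitable orientation of $\sigma$, we have
$\dd\bx=m\dd\sigma\dd y$ and $\partial_\tau=m^{-1}\partial_\sigma$ for a smooth
$m>0$.

Following \cite{HQZ}, we measure the effect of a perturbation $u$ of $\eta$ by
\[
 \Tcal_fu:=-\diver(u\nabla f),\qquad \norm{F}_Y^2:=\av{\norm{F}_{H^{-1}}^2}.
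\]
The PDE-level information about $u$ is $\norm{\Tcal_{A-\Ast}u}_Y^2$ for known
$\Ast$ and $\norm{\Tcal_{A-\bar A}u}_Y^2$ for unknown $\Ast$
\cite[Th.~4.4]{HQZ}.

\section{The rank condition and the information norm}\label{sec:rank}

The rank matrix of \cite{HQZ} is always singular on $\partial\Om$. In this
section, we remove the singularity by moving a factor $d$ from the data to the
unknown. This reveals which derivatives of $\eta$ the data determine stably.

\subsection{The rank condition up to the boundary}

For a function $f$ with $\partial_{\mathbf n}f=0$, define
\begin{align*}
 \bj[f]&:=(\Delta f,\ \partial_\tau f,\ y^{-1}\partial_yf)^\top,
 &D'u&:=(u,\ \partial_\tau u,\ y\partial_yu)^\top
 &&\text{on }\{d\leq2y_0\},\\
 \bj[f]&:=(\Delta f,\ \partial_{x_1}f,\ \partial_{x_2}f)^\top,
 &D'u&:=(u,\ \partial_{x_1}u,\ \partial_{x_2}u)^\top
 &&\text{on }\{d\geq y_0\}.
\end{align*}
Statements involving $\bj$ or $D'$ are understood on each of these two compact
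regions. Since $y^{-1}\partial_yf(\sigma,y)=\int_0^1\partial_y^2f(\sigma,ty)\dd t$,
we have $\norm{\bj[f]}_{C^k}\lesssim\norm{f}_{C^{k+2}}$ for $k\geq0$. Moreover,
\begin{equation}\label{eq:jet}
 \diver(u\nabla f)=\bj[f]\cdot D'u .
\end{equation}
On each region, $D'u$ and the globally defined vector
\[
 Du:=(u,\ \partial_\tau u,\ d\,\partial_{x_1}u,\ d\,\partial_{x_2}u)^\top
\]
are obtained from one another by multiplication by smooth matrices. Our rank
condition is that, for some $\gamma>0$,
\begin{equation}\label{eq:rank}
 \Gamma:=\av{\bj[A-\bar A]\,\bj[A-\bar A]^\top}\succeq\gamma I
 \qquad\text{on }\overline\Om .
\end{equation}
For smooth trajectories, \eqref{eq:rank} says that at each point there are three
differences of observed attractiveness fields whose vectors $\bj$ are
independent. Inside $\Om$, this is the rank condition of \cite[Th.~4.2]{HQZ},
imposed at every point. On $\partial\Om$, it is the independence condition of
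\cite[Cor.~5.2]{HQZ}. The following result, proved in App.~\ref{sec:app}, shows
that it is typically satisfied.

\begin{proposition}\label{prop:generic}
Let the parameters be smooth and let $N=1$. Let $\mathcal O$ be the set of
positive initial data in $C^{5/2}(\overline\Om)^2$ with zero normal derivative
for which \eqref{eq:A}--\eqref{eq:BC} has a solution in
$C^{5/2,5/4}([0,T]\times\overline\Om)^2$. Then, $\mathcal O$ is open among data
with zero normal derivative, and \eqref{eq:rank} holds on an open and dense
subset of $\mathcal O$.
\end{proposition}

The next lemma extends the cofactor identity of \cite[Lem.~4.1]{HQZ} to the
boundary.

\begin{lemma}\label{lem:inverse}
Suppose that the fields $A_{(i)}$ have norm at most $R$ in
$C^{l,l/2}(\overline Q)$, with $l>4$, and satisfy \eqref{eq:BC} and
\eqref{eq:rank}. Then, there are fields $\bW_{(i)}:\overline Q\to\R^4$, vanishing
near $t=t_0$ and $t=T$, such that
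\begin{equation}\label{eq:inverse}
 \av{\bW}=0,\qquad Du=\av{\bW\,\diver(u\nabla A)}\quad\forall u\in H^1(\Om).
\end{equation}
The functions $\bW$, $\partial_t\bW$, $\nabla\bW$, and $\nabla^2\bW$ are bounded
in terms of $R$ and $\gamma$.
\end{lemma}

\begin{proof}
Take $0\leq\vartheta\in C_c^\infty(t_0,T)$ with $\av\vartheta=1$, and set
$\mathbf v=\bj[A-\av{\vartheta A}]$. If $\av{|\vartheta-1|}$ is small enough in
terms of $R$ and $\gamma$, then
$\Gamma_\vartheta:=\av{\vartheta\mathbf v\mathbf v^\top}\succeq\gamma I/2$. The
field $\mathbf w=\vartheta\Gamma_\vartheta^{-1}\mathbf v$ has the stated bounds
and satisfies $\av{\mathbf w}=0$ and $\av{\mathbf w\,\bj[A]^\top}=I$. By
\eqref{eq:jet}, $D'u=\av{\mathbf w\,\diver(u\nabla A)}$ on each region. Multiply
by the matrix that maps $D'u$ to $Du$, and join the two regions with a partition
of unity.
\end{proof}

\subsection{The information norm}

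In this subsection and in Sec.~\ref{sec:spectrum}, the parameters and
trajectories are fixed, smooth on $\overline Q$, and satisfy \eqref{eq:rank}. Set
\[
 \norm{u}_*^2:=\norm{d\,u}^2+\norm{\partial_\tau u}_{H^{-1}}^2+\norm{u}_{H^{-1}}^2 .
\]

\begin{theorem}\label{thm:norm}
For every $u\in H^1(\Om)$,
\[
 \norm{\Tcal_{A-\Ast}u}_Y\asymp\norm{\Tcal_{A-\bar A}u}_Y
 \asymp\norm{Du}_{H^{-1}}\asymp\norm{u}_* .
\]
\end{theorem}

\begin{proof}
Multiplication by a $C^1$ function is bounded on $H^{-1}$. Hence, \eqref{eq:jet}
and a partition of unity give
\begin{equation}\label{eq:continuity}
 \norm{\Tcal_fu}_{H^{-1}}\lesssim\norm{f}_{C^3}\norm{Du}_{H^{-1}}
 \qquad\text{whenever }\partial_{\mathbf n}f=0 .
\end{equation}
Since $\av\bW=0$, we may replace $A$ in \eqref{eq:inverse} by $f=A-\Ast$ or
$f=A-\bar A$. This gives $\norm{Du}_{H^{-1}}\lesssim\norm{\Tcal_fu}_Y$ in both
cases.

For the last equivalence, let $w=d\,u\in H_0^1(\Om)$. Integration by parts gives
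$\norm{\nabla w}_{H^{-1}}\lesssim\norm{w}$. Extending $w$ by zero and using
Plancherel's identity, we also get
\[
 \norm{w}^2=\norm{w}_{H^{-1}(\R^2)}^2+\norm{\nabla w}_{H^{-1}(\R^2)}^2
 \leq\norm{w}_{H^{-1}}^2+\norm{\nabla w}_{H^{-1}}^2 .
\]
The conclusion follows from $\nabla w=d\,\nabla u+u\nabla d$.
\end{proof}

Thus, to be poorly observed, a perturbation must have three properties at once.
It must be concentrated near the boundary, oscillate in the normal direction,
and vary more slowly in the tangential direction.

\section{The spectrum of the learner}\label{sec:spectrum}

We now count the poorly observed directions in a discrete parameter space
$X_J\subset H^1(\Om)$ of dimension $J\asymp h^{-2}$, with $h$ small. We assume
that $\Om$ is partitioned into images of a reference triangle or square under
maps $F$ with $|\nabla F|\lesssim h$, $|\nabla F^{-1}|\lesssim h^{-1}$, and
$|\nabla^2F|\lesssim h^2$. On each cell, the elements of $X_J$ are polynomials
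of fixed degree in the reference coordinates.

We call $X_J$ \emph{aligned} if the following holds in the strip $\{y<y_0\}$
along one boundary component. The elements of $X_J$ restrict to tensor-product
splines with simple knots on a uniform grid in $(\sigma,y)$, with steps
$h_1,h_2\asymp h$, and $X_J$ contains every B-spline supported in the strip.
First-order elements with layers of quadrilaterals along the boundary are an
example.

On each trajectory, the test functions are products of
$\theta_1,\ldots,\theta_{M_t}\in H_0^1(t_0,T)$ with the elements of a
finite-dimensional space $Z\subset H^1(\Om)$. The sequence
$\theta_1,\theta_2,\ldots$ is fixed and has dense span in $L^2(t_0,T)$. Let
$P_\Theta$ be the orthogonal projector, in the variables $(i,t)$, onto the
temporal test functions, and let $Z'$ be the dual of $Z$ for the $H^1$ norm. The
learner of \cite{HQZ} minimizes the residual in the seminorm
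$\norm{\Pi F}_Y^2=\av{\norm{P_\Theta F}_{Z'}^2}$. Its information forms for known
and unknown $\Ast$ are
\[
 \Ical_K(u):=\norm{\Pi\Tcal_{A-\Ast}u}_Y^2,\qquad
 \Ical_U(u):=\inf_{S_J\in X_J}\norm{\Pi(\Tcal_Au-S_J)}_Y^2 .
\]
We write $\Ical$ for either form, and
$\lambda_{1,J}\leq\dots\leq\lambda_{J,J}$ for its eigenvalues on $X_J$ relative
to the $L^2$ inner product.

\subsection{Refined test spaces}

We say that $Z$ has resolution $h'$ if every $v\in H^1(\Om)$ has an approximation
$v_Z\in Z$ with $\norm{v-v_Z}\leq h'\norm{v}_{H^1}$ and
$\norm{v_Z}_{H^1}\lesssim\norm{v}_{H^1}$. For standard finite elements, $h'$ is
proportional to the mesh size. The next theorem therefore needs only $O(J)$ test
functions. Its first step adapts the two-mesh argument of Babu\v{s}ka
\cite{babuska} to the norm $\norm{\cdot}_*$.

\begin{theorem}\label{thm:spectrum}
There are $M_0$ and $c_0>0$, independent of $J$, such that, if $M_t\geq M_0$ and
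$Z$ has resolution $c_0h$, then
\begin{equation}\label{eq:coercive}
 \Ical(u)\asymp\norm{u}_*^2\geq\norm{d\,u}^2\qquad\forall u\in X_J,
\end{equation}
and $\lambda_{k,J}\gtrsim k/J$ for $1\leq k\leq J$. If, in addition, $X_J$ is
aligned, then, uniformly in $k$ and $J$,
\begin{equation}\label{eq:spectrum}
 \lambda_{k,J}\asymp\frac kJ,\qquad\text{and hence}\qquad
 \sum_{k=1}^J\frac1{\lambda_{k,J}}\asymp J\log J .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Coercivity.} For $u\in X_J$, we have $h\norm{\nabla u}\lesssim\norm u$.
Every piecewise polynomial $w$ of bounded degree, continuous or not, satisfies
$h\norm w\lesssim\norm w_{H^{-1}}$, as one sees by testing with $w$ times a
bubble function on each cell. Now let $\mathbf b$ be a smooth vector field.
Freezing on each cell its components in reference coordinates, we can write
$\mathbf b\cdot\nabla u=w+w'$, with $w$ piecewise polynomial and
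$\norm{w'}\lesssim\norm u$. Hence,
$h\norm{\mathbf b\cdot\nabla u}\lesssim\norm{\mathbf b\cdot\nabla u}_{H^{-1}}+h\norm u$.
Together with Th.~\ref{thm:norm}, this gives
\begin{equation}\label{eq:invineq}
 h\norm{Du}\lesssim\norm{Du}_{H^{-1}}\lesssim\norm u_*\qquad\forall u\in X_J .
\end{equation}

Let $P$ be the orthogonal projector onto the elements of zero average in the
range of $P_\Theta$. It annihilates terms independent of $(i,t)$, so
$\Ical(u)\geq\av{\norm{\Tcal_{PA}u}_{Z'}^2}$ for both forms. As $M_t\to\infty$,
$PA$ converges to $A-\bar A$ in mean square with values in
$H^5(\Om)\subset C^3(\overline\Om)$. By \eqref{eq:continuity} and
Th.~\ref{thm:norm}, there is $M_0$ such that
$\norm{\Tcal_{PA}u}_Y\gtrsim\norm u_*$ for $M_t\geq M_0$. The resolution
property gives $\norm F_{H^{-1}}\lesssim\norm F_{Z'}+c_0h\norm F$ for
$F\in L^2(\Om)$. Using \eqref{eq:jet} and \eqref{eq:invineq}, we obtain
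\[
 \norm u_*\lesssim\Ical(u)^{1/2}+c_0h\norm{Du}\lesssim\Ical(u)^{1/2}+c_0\norm u_* .
\]
For small $c_0$, this is the lower bound in \eqref{eq:coercive}. The upper bound
follows from \eqref{eq:continuity}, with $S_J=0$ in the case of $\Ical_U$.

\emph{Lower bound for the eigenvalues.} By \eqref{eq:invineq},
$\lambda_{1,J}\gtrsim h^2$. Let $n\geq1$ be an integer with $nh\leq y_0$. Along
each boundary component, divide the strip $\{y<nh\}$ into $Ln\times Ln$ equal
coordinate rectangles, where $L$ is an integer. If $u\in X_J$ has zero mean on
each rectangle for the measure $\dd\sigma\dd y$, Poincar\'e's inequality gives
\[
 \int_{\{d<nh\}}u^2\dd\bx\leq\frac C{L^2}
 \left(\frac{\norm{\partial_\tau u}^2}{n^2}+h^2\norm{\nabla u}^2\right)
 \leq\frac{\norm{\partial_\tau u}^2}{n^2}+\frac12\norm u^2
\]
for a large fixed $L$. The integral over the rest of $\Om$ is at most
$(nh)^{-2}\norm{d\,u}^2$. By \eqref{eq:invineq}, we conclude that
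$\norm u_*\gtrsim nh\norm u$ on a subspace of codimension at most $C_1n^2$. The
min--max principle gives $\lambda_{k,J}\gtrsim n^2h^2$ for $k>C_1n^2$. Taking
the largest admissible $n$, and using the bound on $\lambda_{1,J}$ for
$k\leq C_1$, proves $\lambda_{k,J}\gtrsim k/J$.

\emph{Upper bound for the eigenvalues.} Let $X_J$ be aligned and $n\leq c/h$,
with $c$ small. Choose $n$ splines $a_\mu(\sigma)$ with disjoint supports and
$\norm{a_\mu'}_{L^2}\lesssim n\norm{a_\mu}_{L^2}$, for instance B-splines on a
subgrid of step comparable to $1/n$. Choose $n$ differences $b_\nu(y)$ of two
consecutive B-splines, with disjoint supports in $(0,Cnh)$. Each $b_\nu$ has
zero integral, so it has a primitive $\beta_\nu$ with the same support and
$\norm{\beta_\nu}_{L^2}\lesssim h\norm{b_\nu}_{L^2}$. Every $u$ in the
$n^2$-dimensional span of the products $a_\mu b_\nu$ therefore has the form
$u=\partial_y\Phi$, with
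\[
 \norm\Phi\lesssim h\norm u,\qquad\norm{\partial_\sigma\Phi}\lesssim nh\norm u,
 \qquad\norm{d\,u}\lesssim nh\norm u .
\]
Integration by parts in $y$ gives $\norm u_{H^{-1}}\lesssim\norm\Phi$ and
$\norm{\partial_\tau u}_{H^{-1}}\lesssim\norm{\partial_\sigma\Phi}$. Hence,
$\lambda_{n^2,J}\lesssim n^2h^2$. For the remaining indices, $k\asymp J$ and it
suffices to use $\norm u_*\lesssim\norm u$.
\end{proof}

The sum in \eqref{eq:spectrum} is the mean square change in the learned
diffusivity when the right-hand side of the learner is perturbed by standard
white noise in its residual norm. It would be of order $J$ for a uniformly
stable problem. Although the condition number grows like $J$, the variance is
thus inflated only by $\log J$.

\subsection{Spatial self-testing}

The recovery experiments in \cite{HQZ} use spatial self-testing, i.e., $Z=X_J$.
We show that this choice has oscillating modes analogous to the spurious
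pressures of equal-order Stokes elements \cite{BBF}.

\begin{proposition}\label{prop:self}
Let $X_J$ be aligned and $Z=X_J$. There are nonzero $u_J\in X_J$, supported in a
fixed compact subset of $\Om$, such that
$\Ical(u_J)\lesssim J^{-1}\norm{u_J}^2$, uniformly in $M_t$. In particular, the
inequality $\Ical(u)\geq c\norm{d\,u}^2$ on $X_J$ cannot hold with $c>0$
independent of $J$.
\end{proposition}

\begin{proof}
We work in a coordinate patch inside the strip. With
$H=\operatorname{diag}(h_1,h_2)$, the B-splines are
$B_p=B(H^{-1}(\cdot-\bz_p))$, where $\bz_p=\bz_0+Hp$, $p\in\mathbb Z^2$, and $B$
is even. Fix a nonzero smooth $\chi$ with compact support in the patch, and set
$u_J=\sum_p(-1)^{p_1}\chi(\bz_p)B_p$. Stability of the B-spline basis gives
$\norm{u_J}\asymp1$.

Let $f$ be $A$ or $A-\Ast$ at a given $(i,t)$, and let
$\mathbf b=(m^{-1}\partial_\sigma f,m\partial_yf)$. Then,
$\int_\Om u_J\nabla f\cdot\nabla B_p\dd\bx=(-1)^{p_1}G(\bz_p)$, where
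\[
 G(\bz)=h_1h_2\sum_{j\in\mathbb Z^2}(-1)^{j_1}\int\chi(\bz+Hj)B(w-j)\,
 \mathbf b(\bz+Hw)\cdot H^{-1}\nabla B(w)\dd w .
\]
Only boundedly many $j$ contribute. If $\chi(\bz+Hj)\mathbf b(\bz+Hw)$ is
replaced by $\chi(\bz)\mathbf b(\bz)$, the expression vanishes, because
$\sum_j(-1)^{j_1}B(w-j)$ is even and $\nabla B$ is odd. The error in this
replacement is $O(h)$ in $C^1$ as a function of $\bz$, so
$\norm G_{C^1}\lesssim h^2$.

For $v\in X_J$, write $v=\sum v_pB_p$ in the patch, and pair each $p$ having even
$p_1$ with $p'=p+(1,0)$. Summing over the pairs near the support of $\chi$, we
get
\[
 \Bigl|\int_\Om u_J\nabla f\cdot\nabla v\dd\bx\Bigr|
 \lesssim\sum\bigl(h^2|v_{p'}-v_p|+h^3|v_p|\bigr)\lesssim h\norm v_{H^1}.
\]
The last step uses the local $L^1$ stability of B-splines, and the fact that the
numbers $(v_{p'}-v_p)/h_1$ are B-spline coefficients of $\partial_\sigma v$.
Thus, $\norm{\Tcal_fu_J}_{Z'}\lesssim h$ for every $(i,t)$.
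\end{proof}

The construction is local and also applies to uniform splines on a square, with
no-flux or periodic conditions. Under self-testing, a smallest eigenvalue of
size $O(1/J)$ therefore appears even when there is no boundary.

\section{Boundary-induced loss of accuracy}\label{sec:noise}

Sec.~\ref{sec:spectrum} concerns one method, with exactly known matrices. We now
allow every method and put the noise on the fields themselves. The data are
\begin{equation}\label{eq:obs}
 U^\eps=U+\eps\xi,
\end{equation}
where $\xi$ is standard Gaussian white noise on $L^2(Q)^{2N}$. This is the usual
idealization of about $\eps^{-2}$ point measurements with independent errors.

Fix an integer $s\geq7$, and set $l=s-1/2$. Let $\Mcal$ be the class of all
models $(\eta,\Ast,q,U)$ that satisfy \eqref{eq:A}--\eqref{eq:BC} on the
observation window and
\[
 \norm\eta_{H^s}\leq R,\qquad\norm U_{C^{l,l/2}(\overline Q)}\leq R,\qquad
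 \eta,A\geq R^{-1},\qquad\Gamma\succeq R^{-1}I .
\]
Let $\Mcal_\infty\subset\Mcal$ be the subclass with $\norm\eta_{C^s}\leq R$. An
estimator $\hat\eta$ is a measurable function of $U^\eps$. It may depend on $s$,
$R$, and $\eps$, but it has no access to $\Ast$, $q$, or the initial data.

By a \emph{reference model}, we mean a model that satisfies \eqref{eq:rank} and
whose parameters and trajectories are smooth and positive on
$[0,T]\times\overline\Om$. Reference models exist on every $\Om$. Indeed, one can
apply Prop.~\ref{prop:generic} near a constant equilibrium, starting slightly
before time zero.

\begin{theorem}\label{thm:minimax}
Let $R$ be sufficiently large. For small $\eps$, uniformly in
$0\leq\delta\leq y_0/8$ and $\bz\in\overline\Om$,
\begin{align}
 \inf_{\hat\eta}\sup_{\Mcal}\E\norm{\hat\eta-\eta}_{L^2(\Om_\delta)}^2
 &\asymp\left(\eps^2\log\frac1{\delta+\eps}\right)^{s/(s+2)},\label{eq:L2rate}\\
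 \inf_{\hat\eta}\sup_{\Mcal_\infty}\E|\hat\eta(\bz)-\eta(\bz)|^2
 &\asymp\left(\frac{\eps^2}{d(\bz)+\eps^{2/(2s+5)}}\right)^{s/(s+2)}.
 \label{eq:ptrate}
\end{align}
Moreover, given any reference model and $R$ large enough, the lower bounds
remain true when $\Ast$, $q$, and the initial data are known and equal to those
of that model, and $\eta$ ranges over any fixed $H^s$ (resp., $C^s$)
neighborhood of its diffusivity.
\end{theorem}

Taking $\delta=0$ or $\delta>0$ fixed in \eqref{eq:L2rate} shows that the
logarithm is due to the boundary alone. By \eqref{eq:ptrate}, the pointwise risk
is of order $\eps^{4s/(2s+4)}$ at an interior point and $\eps^{4s/(2s+5)}$ at a
boundary point. In contrast, not knowing $\Ast$ affects only the constants. The
rest of this section proves the theorem.

\subsection{Upper bounds}

Fix $\kappa\in C_c^\infty((1,2)^2)$ with integral one and vanishing moments of
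orders $1,\ldots,s-1$. For $h=2^{-n}h_0$, with $h_0=y_0/4$ and $n\geq0$, set
\[
 \Kcal_hu(\bz):=\int\kappa(w)\,u(\bz+hw)\dd w .
\]
The translation is taken in the coordinates $(\sigma,y)$ if $d(\bz)\leq y_0$, and
in Cartesian coordinates otherwise. Taylor's formula and Minkowski's inequality
give
\begin{equation}\label{eq:bias}
 \norm{\Kcal_h\eta-\eta}\lesssim h^s\norm\eta_{H^s},\qquad
 |\Kcal_h\eta(\bz)-\eta(\bz)|\lesssim h^s\norm\eta_{C^s}.
\end{equation}

By Lem.~\ref{lem:inverse}, the equation gives access to all components of
$D\eta$. The key step is to combine them so that $\Kcal_h\eta(\bz)$ is obtained
with small variance. This is the rigorous form of \eqref{eq:heuristic}.

\begin{lemma}\label{lem:kernel}
For every such $h$ and every $\bz\in\overline\Om$, there is
$\bg\in C_c^\infty(\Om)^4$ such that $\Kcal_hu(\bz)=\int_\Om\bg\cdot Du\dd\bx$ for
all $u\in H^1(\Om)$, and
\[
 \norm\bg_{H^2}^2\lesssim\frac1{h^4(d(\bz)+h)},\qquad
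 \norm\bg_{L^1}\lesssim\log\frac1h .
\]
\end{lemma}

\begin{proof}
The functional $\Kcal_{h_0}u(\bz)$ is an integral of $u$ against a function with
bounded $H^2$ norm. It suffices to represent $(\Kcal_h-\Kcal_{2h})u(\bz)$ by a
weight with $H^2$ norm $O(h^{-2}(d(\bz)+h)^{-1/2})$ and $L^1$ norm $O(1)$. The
lemma then follows by summing over dyadic scales.

Write $M_\omega F(\bz):=\int\omega(w)F(\bz+hw)\dd w$. The function
$\kappa(w)-\frac14\kappa(w/2)$ has zero integral, so it equals
$-\partial_1\kappa_1-\partial_2\kappa_2$ for some
$\kappa_1,\kappa_2\in C_c^\infty((1,4)^2)$. Hence,
\[
 (\Kcal_h-\Kcal_{2h})u=hM_{\kappa_1}\partial_1u+hM_{\kappa_2}\partial_2u .
\]
Each term is an integral of a derivative of $u$ against a weight with $H^2$ norm
$O(h^{-2})$ and $L^1$ norm $O(h)$. This settles the case $d(\bz)>y_0$. It also
settles the first term when $d(\bz)\leq y_0$, since
$\partial_\sigma u=m\,\partial_\tau u$.

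It remains to represent $v:=hM_{\kappa_2}\partial_yu$ at $\bz=(\sigma,y)$. Keep
$y$ fixed and let $\beta=(y+h)/h\geq1$. We can compute $\beta v$ from
$d\,\partial_yu$ and, after an integration by parts, $\partial_\sigma v$ from
$\partial_\sigma u$:
\begin{equation}\label{eq:combine}
 (\beta-\partial_\sigma)v=M_{\omega_1}(d\,\partial_yu)+M_{\omega_2}(\partial_\sigma u),
 \qquad\omega_1(w)=\frac{y+h}{y+hw_2}\kappa_2(w),\quad\omega_2=\partial_2\kappa_2 .
\end{equation}
Both kernels are supported in $(1,4)^2$ and bounded in $C^2$, uniformly in $y$
and $h$. Since $v$ is periodic in $\sigma$,
\[
 v(\sigma,y)=\int_0^\infty e^{-\beta t}\,(\beta-\partial_\sigma)v(\sigma+t,y)\dd t .
\]
Thus, each term of \eqref{eq:combine} contributes an integral of $d\,\partial_yu$
or $\partial_\sigma u$ against the periodization in $\sigma'$ of
\[
 G(\sigma',y')=\frac1{h^2}\int_0^\infty e^{-\beta t}\,
 \omega\Bigl(\frac{\sigma'-\sigma-t}h,\frac{y'-y}h\Bigr)\dd t,
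 \qquad\omega\in\{\omega_1,\omega_2\}.
\]
This function is supported in $\{\sigma'>\sigma,\ h<y'-y<4h\}$. Because
$\beta h\lesssim1$, it satisfies
$|\nabla^jG|\lesssim h^{-1-j}e^{-\beta(\sigma'-\sigma)}$ for $j\leq2$. Therefore,
\[
 \norm G_{L^1}\lesssim\beta^{-1}\leq1,\qquad
 \norm G_{H^2}^2\lesssim h^{-5}\beta^{-1}=\frac1{h^4(y+h)} .
\]
As $\beta\geq1$, periodization changes these bounds only by a constant. So do
the Jacobian and the smooth coefficients that express $d\,\partial_yu$ and
$\partial_\sigma u$ through $Du$.
\end{proof}

The weights $\bW$ depend on the unknown trajectory. We deal with this by sample
splitting and a one-step correction of a preliminary estimator, a classical
device in statistics \cite{vdV}.

\begin{proposition}\label{prop:estimator}
For each dyadic $h$ as above with $h\geq\eps$, there is an estimator $\hat\eta_h$
such that, uniformly over $\Mcal$ and $\bz\in\overline\Om$,
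\[
 \E|\hat\eta_h(\bz)-\Kcal_h\eta(\bz)|^2
 \lesssim\frac{\eps^2}{h^4(d(\bz)+h)}+\eps^{2s/(s+2)} .
\]
\end{proposition}

\begin{proof}
By adding and subtracting an independent copy of the noise, we obtain two
independent observations $U_1^\eps,U_2^\eps$ of the form \eqref{eq:obs}, with
noise level $\sqrt2\eps$. The auxiliary randomness can be averaged out at the
end, by Jensen's inequality.

\emph{Preliminary estimator.} Let $r=\eps^{(s-1)/(s+1)}$. Approximate the
trajectories by Taylor polynomials with rounded coefficients on parabolic cells
of radius comparable to $r^{1/l}$. This shows that there is a finite set of
models in $\Mcal$ whose trajectories form an $r$-net in $L^2(Q)$, and whose
cardinality has logarithm
\[
 O\bigl(r^{-4/l}\log(1/r)\bigr)=O(r^{-4/(s-1)})=O(r^2/\eps^2).
\]
Let $(\tilde\eta,\tilde A^{\mathrm{st}},\tilde q,\tilde U)$ maximize the
likelihood of $U_1^\eps$ over this set, and put $e=\norm{U-\tilde U}_{L^2(Q)}$.
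Comparison with a net point within distance $r$ of $U$ gives
$e^2\leq r^2+3\eps\zeta(e+r)$, where $\zeta$ is a maximum of absolute values of
standard normal variables indexed by the net. Hence, $e\leq r+3\eps\zeta$, and
$\E e^p\lesssim r^p$ for every fixed $p\geq1$.

\emph{Linearization.} Set $u=\eta-\tilde\eta$ and $(a,b)=U-\tilde U$. Subtracting
the two equations \eqref{eq:A} gives
\begin{equation}\label{eq:difference}
 \diver(u\nabla\tilde A)=\partial_ta+\Lcal_\eta a-\rho a-\tilde Ab-(S-\tilde S).
\end{equation}
Let $\bW$ be given by Lem.~\ref{lem:inverse} for $\tilde A$. Since $\av\bW=0$,
the static forcing drops out, and
\begin{equation}\label{eq:linearized}
 Du=\av{\bW(\partial_ta+\Lcal_{\tilde\eta}a-\tilde\rho a-\tilde Ab)}-\mathbf r,
 \qquad\mathbf r:=\av{\bW(\diver(u\nabla a)+ab)} .
\end{equation}
The functions $a(t)$ and $b(t)$ are bounded in $C^6(\overline\Om)$, and
$e\lesssim1$. The Gagliardo--Nirenberg inequality gives
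$\norm{a(t)}_{C^j}\lesssim\norm{a(t)}^{(6-j)/7}$ for $j=0,1,2$, and likewise for
$b$. By Jensen's inequality,
\[
 \av{\norm a_{C^j}+\norm b_{C^j}}\lesssim e^{(6-j)/7},\qquad
 \av{\norm{ab}_{C^0}}\lesssim e^{12/7}.
\]
Insert \eqref{eq:difference} into the first component of \eqref{eq:inverse} and
integrate by parts in time. This yields $\norm u_{C^0}\lesssim e^{4/7}$. Since
$u$ is bounded in $H^7\subset C^5$, interpolation gives
$\norm u_{C^1}\lesssim e^{16/35}\lesssim e^{3/7}$. Consequently,
\begin{equation}\label{eq:remainder}
 \norm{\mathbf r}_{C^0}\lesssim e^{3/7}e^{5/7}+e^{4/7}e^{4/7}+e^{12/7}\lesssim e^{8/7}.
\end{equation}

\emph{Correction.} Take $\bg$ from Lem.~\ref{lem:kernel}. The function
$\varphi=\bg\cdot\bW$ has compact support in $Q$, and
\[
 \ell(a,b):=\Bigl\langle\int_\Om
 \bigl[(-\partial_t\varphi+\Lcal_{\tilde\eta}\varphi-\tilde\rho\varphi)\,a
 -\tilde A\varphi\,b\bigr]\dd\bx\Bigr\rangle
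\]
defines a linear functional on $L^2(Q)^{2N}$ of norm $O(\norm\bg_{H^2})$. It
depends only on the first observation. By \eqref{eq:linearized},
$\Kcal_hu(\bz)=\ell(U-\tilde U)-\int_\Om\bg\cdot\mathbf r\dd\bx$. Define
\[
 \hat\eta_h(\bz):=\Kcal_h\tilde\eta(\bz)+\ell(U_2^\eps-\tilde U).
\]
Then,
$\hat\eta_h(\bz)-\Kcal_h\eta(\bz)=\ell(U_2^\eps-U)+\int_\Om\bg\cdot\mathbf r\dd\bx$.
Given $U_1^\eps$, the first term is centered Gaussian with variance
$O(\eps^2\norm\bg_{H^2}^2)$. By \eqref{eq:remainder}, the second has mean square
$O(r^{16/7}\log^2(1/\eps))$. This is $O(\eps^{2s/(s+2)})$, because
$\frac87\cdot\frac{s-1}{s+1}>\frac s{s+2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Th.~\ref{thm:minimax}]
For \eqref{eq:L2rate}, let
\begin{equation}\label{eq:hL2}
 \Lambda:=\log\frac1{\delta+\eps},\qquad h^{2s+4}\asymp\eps^2\Lambda .
\end{equation}
Since $\log(1/h)\asymp\log(1/\eps)$, we have
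$\int_{\Om_\delta}(d+h)^{-1}\dd\bx\asymp\log\frac1{\delta+h}\asymp\Lambda$. By
\eqref{eq:bias} and Prop.~\ref{prop:estimator}, the risk is
$O(h^{2s}+\eps^2h^{-4}\Lambda+\eps^{2s/(s+2)})=O(h^{2s})$.

For \eqref{eq:ptrate}, let
\begin{equation}\label{eq:hpt}
 h_*:=\eps^{2/(2s+5)},\qquad h^{2s+4}\asymp\frac{\eps^2}{d(\bz)+h_*}.
\end{equation}
Then, $h\lesssim h_*$, and $h\asymp h_*$ if $d(\bz)\leq h_*$. Hence,
$d(\bz)+h\asymp d(\bz)+h_*$, and the risk is again $O(h^{2s})$.
\end{proof}

\subsection{Lower bounds}

Fix a reference model with diffusivity $\eta_0$ and attractiveness $A^0$. Let
$U[u]$ denote the trajectories obtained by replacing $\eta_0$ with $\eta_0+u$,
while keeping $\Ast$, $q$, and the initial data. Define
\[
 [w]:=\max_i\sup_{0\leq t\leq T}\ \sup_{\norm v_{H^2}\leq1}
 \Bigl|\int_\Om w\,\nabla(A^0_{(i)}(t)-\Ast)\cdot\nabla v\dd\bx\Bigr| .
\]
The following lemma, proved in App.~\ref{sec:app}, bounds the response of the
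nonlinear system by this seminorm.

\begin{lemma}\label{lem:forward}
There are $r_0,R_0>0$ such that, for $R\geq R_0$ and all smooth $u,u'$ with
$H^s$ norm at most $r_0$, the perturbed models exist, belong to $\Mcal$, and
satisfy
\[
 \norm{U[u]-U[u']}_{L^2(Q)}\lesssim[u-u']+\norm u_{C^2}\norm{u-u'} .
\]
\end{lemma}

We next exhibit perturbations for which the seminorm is small.

\begin{lemma}\label{lem:bump}
Let $\Phi$ be smooth, supported in $\{d\leq2y_0\}$, and such that
$\Phi=\partial_y\Phi=0$ on $\partial\Om$. Then,
$[\partial_y^2\Phi]\lesssim\norm\Phi+\norm{\partial_\sigma\Phi}+\norm{y\partial_y\Phi}$.
\end{lemma}

\begin{proof}
Let $w=\partial_y^2\Phi$ and $f=A^0-\Ast$. By \eqref{eq:BC}, the integral in the
definition of $[w]$ equals $-\int_\Om\diver(w\nabla f)\,v\dd\bx$. By
\eqref{eq:jet}, $\diver(w\nabla f)$ is a combination, with smooth coefficients,
of
\[
 w=\partial_y^2\Phi,\qquad\partial_\sigma w=\partial_y^2(\partial_\sigma\Phi),\qquad
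 y\partial_yw=\partial_y^2(y\partial_y\Phi-2\Phi).
\]
The three functions under $\partial_y^2$ vanish at $y=0$ together with their
normal derivatives. Two integrations by parts in $y$ give the result.
\end{proof}

\begin{proof}[Proof of the lower bounds in Th.~\ref{thm:minimax}]
The total variation distance between the laws of \eqref{eq:obs} for two
trajectories $U,U'$ is at most $\norm{U-U'}_{L^2(Q)}/(2\eps)$. Below, $c>0$ is a
small constant.

\emph{Proof of \eqref{eq:L2rate}.} Take $h$ as in \eqref{eq:hL2}. Along one
boundary component, consider the layers $\{nh<y<(n+1)h\}$ with
$\delta/h<n\leq y_0/h-1$. They are contained in $\Om_\delta$. Divide the $n$-th
layer into $n$ cells of equal length in $\sigma$. In its $j$-th cell, let
$\Phi_{n,j}$ be an affine copy of a fixed nonzero function in
$C_c^\infty((0,1)^2)$, scaled so that $w_{n,j}:=\partial_y^2\Phi_{n,j}$ has unit
$L^2$ norm. The cell has width $h$ and length comparable to $1/n\gtrsim h$, so
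Lem.~\ref{lem:bump} gives
\[
 [w_{n,j}]\lesssim nh^2,\qquad\norm{w_{n,j}}_{H^k}\lesssim h^{-k}\quad(k\leq s).
\]
For $\omega=(\omega_{n,j})$ with entries in $\{0,1\}$, set
\[
 u_\omega:=\sum_{n,j}\omega_{n,j}\,\alpha_nw_{n,j},\qquad\alpha_n:=\frac{c\,\eps}{nh^2}.
\]
The squared amplitudes sum to a harmonic series:
\begin{equation}\label{eq:harmonic}
 \sum_{n,j}\alpha_n^2=\frac{c^2\eps^2}{h^4}\sum_{\delta/h<n\leq y_0/h-1}\frac1n
 \asymp\frac{c^2\eps^2\Lambda}{h^4}\asymp c^2h^{2s}.
\end{equation}
Since the supports are disjoint, $\norm{u_\omega}_{H^s}\lesssim c$ and
$\norm{u_\omega}_{C^2}\lesssim\norm{u_\omega}_{H^4}\lesssim h^2$. If $\omega$ and
$\omega'$ differ only in the entry $(n,j)$, Lem.~\ref{lem:forward} gives
\[
 \norm{U[u_\omega]-U[u_{\omega'}]}_{L^2(Q)}\lesssim\alpha_n(nh^2+h^2)\lesssim c\,\eps .
\]
For small $c$, the two laws are therefore at total variation distance at most
$1/2$.

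We conclude by Assouad's argument \cite{tsybakov}. Under these two laws, the
values of $\int_\Om\eta\,w_{n,j}\dd\bx$ differ by $\alpha_n$, so the two mean
square errors of $\int_\Om\hat\eta\,w_{n,j}\dd\bx$ have sum at least
$\alpha_n^2/4$. Averaging over $\omega$ and using Bessel's inequality, we find
that the maximal risk is at least $\frac18\sum_{n,j}\alpha_n^2$. By
\eqref{eq:harmonic}, this is the required bound.

\emph{Proof of \eqref{eq:ptrate}.} Take $h$ as in \eqref{eq:hpt}. We construct a
smooth $w$ with
\begin{equation}\label{eq:ptbump}
 w(\bz)=1,\qquad\norm w_{C^s}\lesssim h^{-s},\qquad[w]\lesssim h^2(d(\bz)+h)^{1/2}.
\end{equation}
If $d(\bz)>y_0$, take $w(\bx)=(\partial_1\Psi)((\bx-\bz)/h)$, where
$\Psi\in C_c^\infty(\R^2)$ and $\partial_1\Psi(0)=1$. One integration by parts
gives $[w]\lesssim h^2$.

If $\bz=(\sigma_1,y_1)$ with $y_1\leq y_0$, let $L=h/(y_1+h)\geq h$, and take a
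smooth $\chi$ with small support and $\chi(0)=1$. Set $w=\partial_y^2\Phi$, where
\[
 \Phi=h^2\chi\Bigl(\frac{\sigma-\sigma_1}L\Bigr)\times
 \begin{cases}\Psi_1((y-y_1)/h),&y_1\geq h,\\ \Psi_2(y/h),&y_1<h.\end{cases}
\]
Here, $\Psi_1\in C_c^\infty(-1,1)$ has $\Psi_1''(0)=1$, and $\Psi_2$ is smooth,
equal to $t^2/2$ on $[0,1]$, and zero for $t\geq2$. By Lem.~\ref{lem:bump},
$[w]\lesssim h^2L^{-1}(hL)^{1/2}$, so \eqref{eq:ptbump} holds.

Now compare $\eta_0$ with $\eta_0+ch^sw$. Their distance in $C^s$ is $O(c)$. By
Lem.~\ref{lem:forward} with $u=0$, their trajectories differ by
$O(ch^{s+2}(d(\bz)+h)^{1/2})=O(c\,\eps)$. Their values at $\bz$ differ by $ch^s$.
The same two-point bound shows that the risk is at least $c^2h^{2s}/8$.
\end{proof}

\begin{remark}
In \eqref{eq:harmonic}, each dyadic range of distances to the boundary
contributes equally to the risk. This is possible because a Sobolev ball allows
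the roughness of $\eta$ to concentrate near $\partial\Om$. On $\Mcal_\infty$, the
variable bandwidth \eqref{eq:hpt} gives squared $L^2$ risk $O(\eps^{2s/(s+2)})$,
since $d^{-s/(s+2)}$ is integrable. On that class, the boundary slows the
pointwise rate but adds no logarithm to the integrated one.
\end{remark}

\section{Conclusions}\label{sec:concl}

We determined the cost of a no-flux boundary for the recovery of the diffusivity
in the burglary model. Although the normal information is quadratic in the
distance to the boundary, the information that governs the error is linear. On
Sobolev classes, this produces one logarithm in the $L^2$ rate, which no method
can avoid. On $C^s$ classes, it produces a slower pointwise rate on the boundary.
The same logarithm appears in the weak-form learner, whose eigenvalues follow the
law $k/J$ on aligned meshes once the test space is sufficiently fine.

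Our analysis requires a smooth boundary, so it does not cover the corners of the
polygonal domains used in \cite{HQZ}. We have not optimized the threshold
$s\geq7$. The preliminary estimator in Prop.~\ref{prop:estimator} is not meant
for computation, and it remains to be seen whether a suitably smoothed weak-form
learner attains the same rates.

\appendix
\section{The forward problem}\label{sec:app}

This appendix proves Lem.~\ref{lem:forward} and Prop.~\ref{prop:generic}. It
suffices to consider one trajectory. For scalar parabolic Neumann problems, we
use $L^2$ maximal regularity and the Schauder theory of
\cite[Ch.~IV, Th.~5.3]{LSU}. The latter states that, for noninteger $k>0$,
coefficients and sources in $C^{k,k/2}$ and compatible initial data in $C^{k+2}$
give a unique solution in $C^{k+2,k/2+1}$, with the corresponding estimate. For
$k=1/2$, compatibility means only that the initial datum has zero normal
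derivative.

Let $(A,\rho)$ and $(A',\rho')$ be solutions in $C^{5/2,5/4}$, with diffusivities
$\eta,\eta'\in C^2$ and the same $\Ast$ and $q$. With $c=2\rho/A$ and
$\bp=\nabla\log A'$, their difference $(a,b)=(A-A',\rho-\rho')$ satisfies
\begin{equation}\label{eq:lin}
\begin{aligned}
 &\partial_ta+\Lcal_{\eta'}a-\rho a-A'b=\diver\bigl((\eta-\eta')\nabla(A-\Ast)\bigr),\\
 &\partial_tb-\Delta b+\diver(c\nabla a-ca\,\bp+2b\,\bp)+\rho a+A'b=0,
\end{aligned}
\end{equation}
with Neumann conditions. When the two solutions coincide, the left-hand side is
the linearization of the model. Since $\bp\cdot\mathbf n=0$, the adjoint system is
\begin{equation}\label{eq:adj}
\begin{aligned}
 -\partial_t\phi+\Lcal_{\eta'}\phi&=\rho(\phi-\psi)-\diver(c\nabla\psi)-c\,\bp\cdot\nabla\psi+G_1,\\
 -\partial_t\psi-\Delta\psi&=2\bp\cdot\nabla\psi+A'(\phi-\psi)+G_2,
\end{aligned}
\end{equation}
again with Neumann conditions. Both systems are well posed in $L^2(\Om)^2$.
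Indeed, G\aa rding's inequality holds once the first equation in \eqref{eq:lin}
is multiplied by a large constant.

\emph{Dependence on the data.} The linearization is an isomorphism from pairs in
$C^{5/2,5/4}$ with zero initial and Neumann data onto pairs in $C^{1/2,1/4}$. To
see this, drop the term $-A'b$ from the first equation. The resulting system is
triangular, so it is invertible by the scalar theory. The dropped term is
compact, and the full operator is injective by the energy estimate. By the
implicit function theorem, the solution is locally a $C^1$ function, with values
in $C^{5/2,5/4}$, of $\eta\in C^2$ and of the initial data in $C^{5/2}$ with zero
normal derivative.

\emph{Smoothing.} Apply the scalar estimates with cutoffs in time, alternately to
the first and the second equation. If $\eta$ is bounded in $C^{l-1}$ and $\Ast,q$
are smooth, each round improves a bound in $C^{k,k/2}$, with $k\geq5/2$ a
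half-integer, to a bound of order $\min(k+2,l)$ at later times. For smooth
parameters, the solutions are therefore smooth for $t>0$. The same procedure, in
Sobolev spaces, shows that the linearized evolution between two distinct positive
times is then bounded from $L^2$ to $C^2$.

\begin{proof}[Proof of Lem.~\ref{lem:forward}]
For small $r_0$, the solution $U[u]$ exists and
\begin{equation}\label{eq:lipschitz}
 \norm{U[u]-U[0]}_{C^{5/2,5/4}([0,T]\times\overline\Om)}\lesssim\norm u_{C^2}.
\end{equation}
This preserves positivity and \eqref{eq:rank}, with uniform constants. Since
$H^s\subset C^{l-1}$, smoothing gives a uniform bound in
$C^{l,l/2}(\overline Q)$. Thus, the perturbed models belong to $\Mcal$.

Let $(A,\rho)=U[u]$ and $(A',\rho')=U[u']$. Solve \eqref{eq:adj} with zero data
at time $T$ and with $G=(a,b)$. Let $\mu$ be the norm of $G$ in
$L^2((0,T)\times\Om)^2$, and let $|\cdot|_t$ be the norm of
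$L^2(t,T;H^2(\Om))$. Scalar maximal regularity, applied to the second and then
to the first equation, gives
\[
 |\psi|_t^2\lesssim\mu^2+\int_t^T\norm{\phi(t')}^2\dd t',\qquad
 \norm{\phi(t)}^2+|\phi|_t^2\lesssim\mu^2+|\psi|_t^2 .
\]
By Gronwall's lemma, $|\phi|_0\lesssim\mu$. Testing \eqref{eq:lin} with
$(\phi,\psi)$, we obtain
\[
 \mu^2=-\int_0^T\!\int_\Om(u-u')\nabla(A-\Ast)\cdot\nabla\phi\dd\bx\dd t .
\]
Write $A-\Ast=(A^0-\Ast)+(A-A^0)$ and use \eqref{eq:lipschitz} for the second
term. The right-hand side is then at most
$C\mu\,([u-u']+\norm u_{C^2}\norm{u-u'})$.
\end{proof}

For the last proof, we use the following backward uniqueness theorem
\cite{ghidaglia}. Let $\mathcal A$ be a positive definite self-adjoint operator
on a Hilbert space $\mathcal H$, and let
$w\in H^1(0,t';\mathcal H)\cap L^2(0,t';\operatorname{dom}\mathcal A)$ satisfy
$\norm{\partial_tw+\mathcal Aw}_{\mathcal H}\leq C\norm{\mathcal A^{1/2}w}_{\mathcal H}$.
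If $w(t')=0$, then $w=0$. Our strategy, an approximation property followed by a
dimension count, parallels the one used in \cite{alberti} for elliptic equations
with freely chosen boundary data.

\begin{proof}[Proof of Prop.~\ref{prop:generic}]
Both openness statements follow from the dependence on the data. To prove
density, we linearize at a given solution.

\emph{Step 1: for $t'>0$, the values of the linearized solutions at time $t'$ are
dense in $L^2(\Om)^2$.} Take an element orthogonal to all of them as the datum at
time $t'$ for \eqref{eq:adj}, with $G=0$. By duality, $(\phi,\psi)$ vanishes at
$t=0$. Let $\mathcal H=L^2\times H^1$ and
$\mathcal A=\operatorname{diag}(\Lcal_\eta,1-\Delta)$, with Neumann conditions.
Then, $\norm{\mathcal A^{1/2}(\phi,\psi)}_{\mathcal H}\asymp\norm\phi_{H^1}+\norm\psi_{H^2}$,
which controls the right-hand side of \eqref{eq:adj} in $\mathcal H$. Scalar
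maximal regularity gives the required regularity on $[0,t'']$ for each $t''<t'$.
Backward uniqueness, with time reversed, shows that $(\phi,\psi)=0$ on $[0,t')$.
By continuity in $L^2$, the datum is zero.

\emph{Step 2: values at distinct times can be prescribed independently.} Fix
$t_0<t_1<\dots<t_8<T$. For a point $\bz$ in either region and a unit vector
$\bm\zeta\in\R^3$, let $\ell(v)=\bm\zeta\cdot\bj[v](\bz)$. We claim that
$(\ell(a(t_k)))_{k=1}^8$ ranges over $\R^8$ as $(a,b)$ ranges over the linearized
solutions. Otherwise, there is a nontrivial relation $\sum_kc_k\ell(a(t_k))=0$.
Let $k$ be the first index with $c_k\neq0$. By Step 1 and smoothing, the relation
holds for all linearized solutions starting at any time $t'\in(0,t_k)$.

Start from $(v,0)$, with $v$ smooth and $\partial_{\mathbf n}v=0$, and let
$t'\uparrow t_k$. The Schauder estimate gives $a(t_k)\to v$ in $C^2$, while the
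terms at later times are $O(\norm v)$. Hence, $|\ell(v)|\lesssim\norm v$ for all
such $v$. On the other hand, $\bj[v](\bz)$ can take any value in $\R^3$. At a
boundary point, placed at $\sigma=0$, this is seen from the functions $\sigma$,
$\sigma^2$, and $y^2$. Choose $v$ with $\ell(v)\neq0$, and multiply it by cutoffs
that equal one near $\bz$, have zero normal derivative, and have shrinking
supports. This keeps $\ell(v)$ fixed while $\norm v\to0$, a contradiction.

\emph{Step 3: dimension count.} Perturb the initial data in a finite-dimensional
space, with coordinates $\lambda$, and set
\[
 F(\lambda,\bz,\bm\zeta):=\bigl(\ell(A^\lambda(t_k))-\ell(A^\lambda(t_8))\bigr)_{k=1}^7 .
\]
The derivative $\partial_\lambda F$ is jointly continuous. By Step 2 and
compactness, we can choose the space so that $\partial_\lambda F(0,\bz,\bm\zeta)$
is onto for all $(\bz,\bm\zeta)$. On a small ball $B$ around zero, each map
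$F(\cdot,\bz,\bm\zeta)$ is then uniformly bi-Lipschitz along the translates of
some seven-dimensional subspace. By Fubini's theorem, the set
$\{\lambda\in B:|F(\lambda,\bz,\bm\zeta)|\leq r\}$ has measure $O(r^7)$,
uniformly in $(\bz,\bm\zeta)$.

The map $F$ is uniformly $\frac12$-H\"older in $\bz$ and Lipschitz in $\bm\zeta$.
Take an $r^2$-net of points $\bz$ and an $r$-net of vectors $\bm\zeta$, which
gives $O(r^{-6})$ pairs. If $F(\lambda,\cdot,\cdot)$ has a zero, then
$|F|\lesssim r$ at one of these pairs. The set of such $\lambda\in B$ thus has
measure $O(r)$ for every small $r$, so it is null. For every other $\lambda$, the
function $t\mapsto\bm\zeta\cdot\bj[A^\lambda(t)](\bz)$ is nonconstant for all
$(\bz,\bm\zeta)$. Its variance $\bm\zeta^\top\Gamma(\bz)\bm\zeta$ is then
positive, and \eqref{eq:rank} follows by compactness.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alberti}
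G.~S. Alberti and Y.~Capdeboscq.
\newblock Combining the {Runge} approximation and the {Whitney} embedding theorem in hybrid imaging.
\newblock {\em Int. Math. Res. Not.}, 2022(6):4387--4406, 2022.

\bibitem{ammari}
H.~Ammari, E.~Bretin, P.~Millien, and L.~Seppecher.
\newblock A direct linear inversion for discontinuous elastic parameters recovery from internal displacement information only.
\newblock {\em Numer. Math.}, 147:189--226, 2021.

\bibitem{babuska}
I.~Babu\v{s}ka.
\newblock The finite element method with {Lagrangian} multipliers.
\newblock {\em Numer. Math.}, 20:179--192, 1973.

\bibitem{bal}
G.~Bal and G.~Uhlmann.
\newblock Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions.
\newblock {\em Commun. Pure Appl. Math.}, 66(10):1629--1652, 2013.

\bibitem{BBF}
D.~Boffi, F.~Brezzi, and M.~Fortin.
\newblock {\em Mixed finite element methods and applications}.
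\newblock Springer, Heidelberg, 2013.

\bibitem{bonito}
A.~Bonito, A.~Cohen, R.~DeVore, G.~Petrova, and G.~Welper.
\newblock Diffusion coefficients estimation for elliptic partial differential equations.
\newblock {\em SIAM J. Math. Anal.}, 49(2):1570--1592, 2017.

\bibitem{bretin}
E.~Bretin, P.~Millien, and L.~Seppecher.
\newblock Stability for finite element discretization of some elliptic inverse parameter problems from internal data -- application to elastography.
\newblock arXiv:2107.12683, 2021.

\bibitem{gaiffas}
S.~Ga\"{\i}ffas.
\newblock Convergence rates for pointwise curve estimation with a degenerate design.
\newblock arXiv:math/0410354, 2004.

\bibitem{ghidaglia}
J.-M. Ghidaglia.
\newblock Some backward uniqueness results.
\newblock {\em Nonlinear Anal.}, 10(8):777--790, 1986.

\bibitem{GHR}
E.~Gobet, M.~Hoffmann, and M.~Rei{\ss}.
\newblock Nonparametric estimation of scalar diffusions based on low frequency data.
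\newblock {\em Ann. Statist.}, 32(5):2223--2253, 2004.

\bibitem{HQZ}
B.~Hao, A.~Quaini, and M.~Zhong.
\newblock Model-based learning of urban crime dynamics, {Part I}: identifiability and information loss.
\newblock arXiv:2611.36318, 2026.

\bibitem{LSU}
O.~A. Ladyzhenskaya, V.~A. Solonnikov, and N.~N. Ural'tseva.
\newblock {\em Linear and quasilinear equations of parabolic type}.
\newblock Amer. Math. Soc., Providence, 1968.

\bibitem{nickl}
R.~Nickl.
\newblock Consistent inference for diffusions from low frequency measurements.
\newblock arXiv:2210.13008, 2022.

\bibitem{NS}
R.~Nickl and F.~Seizilles.
\newblock Inferring diffusivity from killed diffusion.
\newblock arXiv:2503.14978, 2025.

\bibitem{NGW}
R.~Nickl, S.~van~de Geer, and S.~Wang.
\newblock Convergence rates for penalized least squares estimators in {PDE} constrained regression problems.
\newblock {\em SIAM/ASA J. Uncertain. Quantif.}, 8(1):374--413, 2020.

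\bibitem{pensky}
M.~Pensky.
\newblock Spatially inhomogeneous linear inverse problems with possible singularities.
\newblock {\em Ann. Statist.}, 41(5):2668--2697, 2013.

\bibitem{richter}
G.~R. Richter.
\newblock An inverse problem for the steady state diffusion equation.
\newblock {\em SIAM J. Appl. Math.}, 41(2):210--221, 1981.

\bibitem{short}
M.~B. Short, M.~R. D'Orsogna, V.~B. Pasour, G.~E. Tita, P.~J. Brantingham, A.~L. Bertozzi, and L.~B. Chayes.
\newblock A statistical model of criminal behavior.
\newblock {\em Math. Models Methods Appl. Sci.}, 18(Suppl. 1):1249--1267, 2008.

\bibitem{tsybakov}
A.~B. Tsybakov.
\newblock {\em Introduction to nonparametric estimation}.
\newblock Springer, New York, 2009.

\bibitem{vdV}
A.~W. van~der Vaart.
\newblock {\em Asymptotic statistics}.
\newblock Cambridge Univ. Press, Cambridge, 1998.

\end{thebibliography}
\end{document}
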